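\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\upl}{^{(l)}}
\newcommand{\upm}{^{(m)}}
\newcommand{\upmt}{^{(m)\top}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
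\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\ }

\title{Statistical and Computational Thresholds for Perfect Clustering\\
in Sparse Multilayer Networks with Many Groups of Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $L$ signed or binary networks on $n$ common nodes, with edge probabilities of order $\rho$.
These layers fall into $M$ unknown groups. The layers of one group share a latent subspace, and their
loading matrices are arbitrary well conditioned matrices. We determine how sparse the layers can be if
the groups are to be recovered exactly, with $M$ and $L$ growing as any powers of $n$.
With unlimited computation, the threshold is $\rho\asymp M/(nL)+n^{-2}\log n$.
In polynomial time, layers of average degree $n\rho<1$ can be clustered once $n^2\rho\ge C\log n$ and,
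up to logarithmic factors, $L\ge M^2(n\rho)^{-k}$, where $k$ is the smallest even integer with $n^k>M$.
We prove a matching lower bound for a class of statistics that contains all low-degree polynomials as well
as layer-by-layer comparisons. Thus the computational threshold jumps by a power of $n$ when $M$ crosses
$n^2,n^4,\dots$, although the statistical threshold does not jump. The previous guarantee for such sparse
layers required $M\ll n^{1/4}$.

\medskip\noindent
{\it Keywords:} Multilayer Network, Generalized Random Dot Product Graph, Clustering, Overcomplete Tensor,
Computational Lower Bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with $L$ networks, called layers, observed on one set of $n$ nodes.
An unknown label function $s:[L]\to[M]$ divides the layers into $M$ groups. Group $m$ has its own matrix
$X\upm\in\RR^{n\times K_m}$ of random latent positions, layer $l$ has its own symmetric loading matrix $B\upl$, and
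\begin{equation}\label{eq:model}
P\upl=\rho\,X\upm B\upl X\upmt,\qquad m=s(l),\quad l\in[L].
\end{equation}
Given these matrices, the entries $A\upl(i,j)=A\upl(j,i)$, $i<j$, are independent. Each equals the sign of
$P\upl(i,j)$ with probability $|P\upl(i,j)|$, and is zero otherwise. This is the DIverse MultiPLEx Signed
Generalized Random Dot Product Graph ({\bf DIMPLE-SGRDPG}) of Pensky \cite{P24,P25}. The goal is
{\it perfect clustering}, that is, recovery of $s$ up to a permutation of the labels.

Pensky \cite{P25} proposed to pool the layers in order to cluster them when the average degree $n\rho$ tends
to zero, and compared the resulting conditions with a lower bound of Lei, Zhang and Zhu \cite{LZZ} for a model
with one common community structure. This leaves open where the limits of layer clustering itself lie.
It also leaves open how they depend on $M$, the parameter that distinguishes \eqref{eq:model} from a common
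subspace model. We answer both questions. The two thresholds are
\begin{equation}\label{eq:thresholds}
\rho_{\rm stat}=\frac{M}{nL}+\frac{\log n}{n^2},\qquad
\rho_{\rm comp}=\frac1n\,\min\Big\{1,\Big(\frac{M^2}{L}\Big)^{1/k}\Big\}+\frac{\log n}{n^2},
\end{equation}
where $k$ is the smallest even integer with $n^k>M$. The first is the minimax threshold, up to a constant
factor. The second is attained in polynomial time and cannot be improved by statistics of low degree, up to
logarithmic factors in $\rho$ and $M$.

For instance, let $n\rho=n^{-1/2}$. If $M$ is slightly below $n^2$, about $n^5$ layers suffice for an efficient
algorithm. If $M$ is slightly above $n^2$, statistics of low degree need about $n^6$ layers. Exhaustive search
needs about $n^{5/2}$ layers in both cases.

The informal reason for \eqref{eq:thresholds} is as follows. Products of $j$ edges from the same layer estimate
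a tensor of order $2j$ with $M$ components. For odd $j$, the signs of the loadings can cancel this tensor.
If $n^j<M$, it has too many components to be decomposed efficiently, even in the absence of noise.
If $L(n\rho)^j<M^2$, each component is below the noise level. We show that one value of $j$ which escapes all
three obstacles is enough, and that the other values cannot be usefully combined.

\subsection{Earlier results and our contributions}

\subsubsection{Results for the DIMPLE-SGRDPG model and our contributions}
The layer-by-layer method of \cite{P24} requires $n\rho\gg\log n$. For bounded $K_m$, the analysis of the
tensor method in \cite{P25} requires
\[
n\rho\sqrt L\gg M\log n,\qquad n\rho\,(n\wedge L)\gg M^3(\log n)^8(\log\log n)^2,\qquad n\gg M^4\log n,
\]
and also a lower bound on the nonzero singular values of the matrix of vectorized loadings in each group.
That method estimates the joint span of the $M$ subspaces, which carries no information once the subspaces
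span $\RR^n$. {\bf Our first contribution} is an algorithm that works for any polynomial $M$ and needs no
assumption on how the loadings vary (Theorem~\ref{thm:poly}). For $n\rho\le1$ and $M\le n^2/\log^4n$, it
requires only $n\rho\sqrt L\ge CM\log n$ and $n^2\rho\ge C\log n$. In particular, the required number of edges
per layer does not grow with $M$.

\subsubsection{Relation to limits for multilayer block models and our contributions}
The Mixture MultiLayer Stochastic Block Model ({\bf MMLSBM}) of \cite{JLLX} has one loading matrix per group.
For two groups, its optimal error exponent was found in \cite{LLX}. In \cite{LZZ}, all layers share two
communities, and each layer is assortative or disassortative at random. The communities are then recoverable
at $n\rho L\asymp1$, while low-degree detection requires $n\rho\sqrt L$ to be at least of order one, up to
logarithms. {\bf Our second contribution} is a pair of lower bounds for the clustering of layers itself, for all $M$,
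together with a procedure that attains the statistical one (Theorems~\ref{thm:low} and~\ref{thm:stat}).

\subsubsection{Relation to overcomplete tensors and mixtures and our contributions}
Sums of Kronecker squares of tensor slices were used in \cite{HSS15,BM}. Overcomplete tensors can be decomposed
by lifting them to a higher order \cite{DCC,MSS,HSS19}, and Wein \cite{W23} showed that low-degree
decomposition of a random tensor of order $p$ breaks down at rank $n^{p/2}$. Our lifting step is a variant of
the one in \cite{HSS19}. Here, however, the components are blocks with unknown and possibly singular cores,
and we compare layers without extracting the components.

For Gaussian mixtures, the counterpart of the case $k=2$ of \eqref{eq:thresholds} is due to Even, Giraud and
Verzelen \cite{EGV}. Carpentier and Verzelen \cite{CV1} showed that this spectral rate fails in moderate
dimension, and in \cite{CV2,CV3} they studied low-degree clustering with more groups than dimensions. These papers
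are the closest precedents for the cases $k\ge4$. Even \cite{E26} treats mixtures with missing entries, using
a noiseless sign-symmetric prior like our Example~\ref{ex:signed}, but with unstructured centers.

Low-degree lower bounds for estimation go back to \cite{SW22}. Dual certificates built from the underlying
independent variables come from \cite{SW25}, and counting the degree by samples comes from \cite{BBHLS}.
{\bf Our third contribution} is a certificate that uses the randomness of the layers and the randomness of the
other groups at the same time. It is controlled by operator norms, with no enumeration of cumulants.

\subsection{Notations}
We write $[L]=\{1,\dots,L\}$, $a\wedge b=\min(a,b)$ and $(a)_t=a(a-1)\cdots(a-t+1)$. The spectral norm, the Frobenius
norm, the $r$-th singular value and the Kronecker product are denoted by $\|\cdot\|$, $\|\cdot\|_F$, $\sigma_r$ and $\otimes$.
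The vectors $e_i$ form the standard basis. For $x\in\{\pm1\}^n$ and $T\subseteq[n]$, put $x^T=\prod_{i\in T}x_i$;
transposition is denoted by $\top$. For a set of edges $S$, let $\partial S$ be the set of nodes of odd degree in $S$.

Positive constants $c,C$ depend only on $k$, on the constants $K,c_0,\tau_0$ of Section~\ref{sec:assump}, and on an
arbitrary fixed $\tau>0$. {\it With high probability} means with probability at least $1-n^{-\tau}$ for all large $n$.
Since $\tau$ is arbitrary, we take union bounds over polynomially many events without comment.

\section{The DIMPLE-SGRDPG model with many groups}

\subsection{Assumptions}\label{sec:assump}
Fix $K\ge1$, $\tau_0>0$ and $c_0\in(0,1/4]$. The labels and the loadings are deterministic, or independent of the
latent positions, in which case we condition on them. Let $\rho\in(0,1]$.

\medskip\noindent
{\bf A1.} Each group contains between $c_0L/M$ and $L/(c_0M)$ layers.

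\smallskip\noindent
{\bf A2.} The matrices $X\upm$ are independent. The rows of $X\upm$ are i.i.d.\ and lie in the unit ball of
$\RR^{K_m}$, where $K_m\le K$.

\smallskip\noindent
{\bf A3.} The covariance matrix $\Sigma_m$ of a row has rank $r_m\ge1$, and $\sigma_{r_m}(\Sigma_m)\ge c_0$.

\smallskip\noindent
{\bf A4.} $\|B\upl\|\le1$ and $\sigma_{r_m}(\Sigma_m^{1/2}B\upl\Sigma_m^{1/2})\ge c_0$ for $m=s(l)$.

\smallskip\noindent
{\bf A5.} $2\le M\le L\le n^{\tau_0}$.

\medskip
After rescaling, these assumptions cover the setting of \cite{P25} with bounded $K$. Since $\Sigma_m$ may be singular, they
also cover block models and mixed membership models directly. The lower bounds are proved for the following two examples.

\begin{ex}\label{ex:signed}
Let $s(l)\in[M]$, $\beta_l\in\{\pm1\}$ and $x\upm\in\{\pm1\}^n$ be independent and uniform. Put $X\upm=x\upm$ and
$B\upl=\beta_l$. Then the support $\Gamma_l$ of layer $l$ is an Erd\H{o}s--R\'enyi graph $G(n,\rho)$, independent of all
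other variables, and its edge $ij$ carries the sign $\beta_lx_i^{(s(l))}x_j^{(s(l))}$.
\end{ex}

\begin{ex}\label{ex:sbm}
With the same variables, put $X\upm=2^{-1/2}[1_n\,|\,x\upm]$ and $B\upl=\diag(1,\beta_l/2)$. Each layer is a binary
block model with edge probabilities $3\rho/4$ and $\rho/4$. This is the model of \cite{LZZ} with $M$ groups. It is
obtained from Example~\ref{ex:signed} by keeping each positive edge with probability $3/4$, keeping each negative edge with
probability $1/4$, and erasing the signs.
\end{ex}

Both examples satisfy {\bf A2}--{\bf A4}. They satisfy {\bf A1} with high probability if $L\ge M\log^2n$.

\subsection{Centering and splitting of the layers}\label{sec:center}
Fix an even $k\ge2$. We remove the means of the latent positions by pairing node $2i-1$ with node $2i$. From these pairs,
form $8k-2$ disjoint {\it parts}, each with $N=\lfloor n/(16k-4)\rfloor$ pairs. Put $d=N\rho$. For distinct parts $a$ and $b$,
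let $A\upl_{ab}$ be the $N\times N$ matrix with entries
\[
d^{-1}\big[A\upl(2i-1,2j-1)-A\upl(2i-1,2j)-A\upl(2i,2j-1)+A\upl(2i,2j)\big],\qquad i\in a,\ j\in b.
\]
Given the latent positions $X$, these entries are independent, bounded by $4/d$, and have variances at most $4/(Nd)$.
Blocks from different layers or different unordered pairs $\{a,b\}$ are also independent given $X$.

Write $2\Sigma_m=R_mR_m^\top$ with $R_m\in\RR^{K_m\times r_m}$. The difference of rows $2i-1$ and $2i$ of $X\upm$ equals
$R_mz_i$, where $\EE z_i=0$, $\EE z_iz_i^\top=I$ and $\|z_i\|^2\le2/c_0$. Let $U_a\upm\in\RR^{N\times r_m}$ have rows
$z_i^\top/\sqrt N$, $i\in a$, and let $Q\upl=R_m^\top B\upl R_m$ for $m=s(l)$. Then
\begin{equation}\label{eq:mean}
\EE\big[A\upl_{ab}\,\big|\,X\big]=U_a\upm Q\upl U_b\upmt,\qquad 2c_0\le\sigma_{r_m}(Q\upl)\le\|Q\upl\|\le2 .
\end{equation}
The matrices $U_a\upm$ are independent over $(a,m)$, and
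\begin{equation}\label{eq:U}
\EE U_a\upm=0,\qquad \EE\,U_a\upm U_a\upmt=\frac{r_m}{N}\,I,\qquad \max_i\|U_a\upmt e_i\|^2\le\frac{2}{c_0N}.
\end{equation}
In particular, $\|U_a\upm\|_F\le C$ almost surely.

\section{Kronecker moments of the probability tensor and their properties}\label{sec:moments}

\subsection{Structure of the moments}
For a tuple $\ba=(a_1,\dots,a_j)$ of distinct parts, put $|\ba|=j$ and
\[
U_\ba\upm=U_{a_1}\upm\otimes\dots\otimes U_{a_j}\upm,\qquad \cU_\ba=[U_\ba^{(1)}|\cdots|U_\ba^{(M)}].
\]
Concatenation of tuples is written as $\ba\bb$. For disjoint tuples $\ba,\bb$ of length $k$, define
\begin{equation}\label{eq:hatT}
\wh\cT_{\ba,\bb}=\frac ML\sum_{l=1}^LA\upl_{a_1b_1}\otimes\dots\otimes A\upl_{a_kb_k}.
\end{equation}
By \eqref{eq:mean}, its expectation given $X$ is
\begin{equation}\label{eq:T}
\cT_{\ba,\bb}=\sum_{m=1}^MU_\ba\upm\,\Theta_m\,U_\bb\upmt,\qquad \Theta_m=\frac ML\sum_{l:\,s(l)=m}(Q\upl)^{\otimes k},
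\end{equation}
where $\|\Theta_m\|\le C$. The subspaces of the groups are linearly dependent when $M>n$, but their tensor products remain well
spread for much larger $M$. The relevant condition is
\begin{equation}\label{eq:M}
M\le n^k/(\log n)^{k+2}.
\end{equation}

\begin{lem}\label{lem:frames}
Let {\bf A1}--{\bf A5} hold. With high probability, for all parts $a$, tuples $\ba$ and $m\ne m'$,
\begin{gather}
\|U_a\upmt U_a\upm-I\|\le\eps_n,\qquad\|U_a\upmt U_a^{(m')}\|\le\eps_n,\qquad\eps_n=C\sqrt{n^{-1}\log n},\label{eq:orth}\\
\|\cU_\ba\|^2\le C\,(\log n+Mn^{-|\ba|}).\label{eq:crude}
\end{gather}
If \eqref{eq:M} holds, then also $\|\cU_\ba\|\le C$ whenever $|\ba|\ge k$.
\end{lem}

\subsection{Matrix-valued latent positions}\label{sec:lift}
Arrange $4k-1$ parts into a tuple $\ba$ of length $k$, tuples $\bb,\bp,\bq$ of length $k-1$, and two single parts $o$ and $w$.
We contract two moment matrices along their common part $o$:
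\begin{equation}\label{eq:G}
G=\big(\cT_{\ba,\bb o}\otimes I_{N^{k-1}}\big)\big(I_{N^{k-1}}\otimes\cT_{o\bp,\bq w}\big).
\end{equation}
By \eqref{eq:T}, this is a double sum over groups. Its diagonal part is
\[
G_0=\sum_mU_{\ba\bp}\upm\Lambda_mU_{\bb\bq w}\upmt,\qquad
\Lambda_m=(\Theta_m\otimes I)\big(I\otimes U_o\upmt U_o\upm\otimes I\big)(I\otimes\Theta_m),
\]
where the identity matrices in $\Lambda_m$ have size $r_m^{k-1}$.

\begin{lem}\label{lem:glue}
Under {\bf A1}--{\bf A5} and \eqref{eq:M}, with high probability, $\|G-G_0\|\le C(\log n)^{-1/2}$.
\end{lem}

For a matrix $H$ of the same size as $G$ and $u\in\RR^N$, put $H[u]=H(I\otimes u)$, so that $u$ is inserted in the
position of part $w$. Clearly, $\|H[u]\|\le\|H\|\,\|u\|$. Then
\begin{equation}\label{eq:S}
G_0[u]=\sum_mS_m\big[U_w\upmt u\big],\qquad S_m[y]=U_{\ba\bp}\upm\,\Lambda_m(I\otimes y)\,U_{\bb\bq}\upmt,\quad y\in\RR^{r_m}.
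\end{equation}
Thus the single matrix $G_0[e_i]$ stores the latent positions of pair $i$ in all $M$ groups, in nearly orthogonal blocks.
The next lemma shows that no direction is lost, although $\Theta_m$ may be singular.

\begin{lem}\label{lem:S}
Under {\bf A1}--{\bf A5} and \eqref{eq:M}, with high probability, $c\le\|G_0\|\le C$,
$\max_i\|G_0[e_i]\|\le CN^{-1/2}$, and, for all unit vectors $y,y'$ and $m\ne m'$,
\[
\big\|G_0[U_w\upm y]-S_m[y]\big\|\le C\eps_n,\qquad c\le\|S_m[y]\|\le C,\qquad \big\|S_m[y]^\top S_{m'}[y']\big\|\le C\eps_n .
\]
\end{lem}

We repeat this construction on the other $4k-1$ parts, and mark the resulting objects with primes: $w'$, $G_0'$, $S'_m$.

\section{Estimation and clustering techniques}

\subsection{Clustering in polynomial time}
To compare two layers, we use the bilinear operation defined by
\[
(E\otimes F)\star(E'\otimes F')=E^\top E'\otimes F^\top\otimes F'=(E^\top\otimes F^\top\otimes I)(E'\otimes I\otimes F').
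\]
The last expression shows that $Z\star Z'$ is the product of $Z^\top\otimes I$ and a matrix obtained by permuting the rows and
columns of $Z'\otimes I$. Hence $\|Z\star Z'\|\le\|Z\|\,\|Z'\|$.

\begin{alg}[Clustering by Kronecker moments]\label{alg:poly}\ \\
{\bf Input:} The layers $A\upl$; the number of groups $M$; an even integer $k$; a tolerance $\eta\in(0,1/2)$.\\
{\bf Output:} A partition of $[L]$ into $M$ groups.\\
{\bf Steps:}\\
{\bf 1:} Form $\wh G$ by \eqref{eq:G}, with the estimators \eqref{eq:hatT} in place of the moments \eqref{eq:T}.\\
{\bf 2:} Let $\wt G$ minimize $\max_i\|H[e_i]\|$, within a factor of two, over all $H$ with $\|H-\wh G\|\le\eta\|\wh G\|$.\\
{\bf 3:} Obtain $\wt G'$ in the same way from the other $4k-1$ parts.\\
{\bf 4:} Compute $Z\upl=\sum_{i,j}A\upl_{ww'}(i,j)\,\wt G[e_i]\otimes\wt G'[e_j]$ and $Y(l,l')=\|Z\upl\star Z^{(l')}\|$.\\
{\bf 5:} Apply single linkage: join pairs $l<l'$ in decreasing order of $Y(l,l')$ until $M$ connected components remain.
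\end{alg}

Step 2 is a semidefinite program, and it plays the role of the row truncation in \cite{JLLX,P25}. All matrices have size
$n^{O(k)}$, so the running time is $L^2n^{O(k)}$. The normalization by $d$ multiplies all similarities by a common factor.
Therefore the algorithm needs neither $\rho$ nor any of the ranks.

\begin{rem}[The choice of similarity]
In \cite{P25}, layers are compared by scalar products of the rows of the layer factor $W$ in a Tucker decomposition.
Such products can vanish inside a group. If the loadings of a group take the two values $I_2$ and $\diag(1,-1)$, then the
corresponding column space of $W$ is spanned by two indicators with disjoint supports, and rows of different types are
orthogonal. So the lower bound in Lemma~3 of \cite{P25} needs an additional hypothesis, and we do not use it.
The operation $\star$ avoids this difficulty because it contracts only one side of each layer.
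\end{rem}

\subsection{Clustering by exhaustive search}
Take $k=2$ in Section~\ref{sec:center} and use four parts, numbered $1,\dots,4$. For $E=(E\upl)_{l\in[L]}$, put
\[
\|E\|_\diamond=\frac ML\,\max\Big\{\sum_{l\in\mathcal I}|u^\top E\upl v|:\ \mathcal I\subseteq[L],\ |\mathcal I|\le\frac{L}{c_0M},\
\|u\|_\infty,\|v\|_\infty\le N^{-1/2}\Big\}.
\]
A {\it candidate} consists of labels $\hat s$ satisfying {\bf A1}, matrices $\wh U_1\upm,\wh U_2\upm$ with
$\hat r_m\in[K]$ columns satisfying \eqref{eq:orth} and the row bound in \eqref{eq:U}, and matrices $\wh Q\upl$ with
singular values in $[2c_0,2]$. Its fitted layers are $\wh P\upl=\wh U_1\upm\wh Q\upl\wh U_2\upmt$, $m=\hat s(l)$.

\begin{alg}[Clustering by minimum distance]\label{alg:exh}\ \\
{\bf Input:} The layers $A\upl$; $M$; $\rho$; the constants in {\bf A1}--{\bf A5}.\\
{\bf Output:} A label for each layer.\\
{\bf Steps:}\\
{\bf 1:} Find a candidate that minimizes $\|A_{12}-\wh P\|_\diamond$, and keep its matrices $\wh U_1\upm$.\\
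{\bf 2:} Do the same with parts $3$ and $4$, and keep the matrices $\wh U_3\upm$.\\
{\bf 3:} Give layer $l$ the label $m$ that maximizes $\max_{m'}\|\wh U_1\upmt A\upl_{13}\wh U_3^{(m')}\|$.
\end{alg}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Accuracy of clustering in polynomial time}

\begin{thm}\label{thm:poly}
Let {\bf A1}--{\bf A5} hold and let $k\ge2$ be even. For every sufficiently small constant $\eta>0$, there is a constant
$C_*$ with the following properties.

{\rm(a)} If \eqref{eq:M} holds and
\begin{equation}\label{eq:upper}
n^2\rho\ge C_*\log n,\qquad L\,(n\rho\wedge1)^k\ge C_*M^2(\log n)^{1+k/2},
\end{equation}
then Algorithm~\ref{alg:poly} achieves perfect clustering with high probability.

{\rm(b)} If $n\rho\ge C_*\sqrt{\log n}$, then, for any $M$, single linkage applied to the similarities
$\|A_{12}^{(l)\top}A_{12}^{(l')}\|$ achieves perfect clustering with high probability.
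\end{thm}

Part (b) is a simple form of the layer-by-layer approach of \cite{P24}, included to complete the picture.

\subsection{The computational lower bound}
We consider the task of deciding whether layers $1$ and $2$ belong to the same group. Let $\PP_1$ and $\PP_0$ be the laws
of the data given $s(1)=s(2)$ and $s(1)\ne s(2)$, respectively. A statistic has {\it layer degree} at most $D$ if it is a
sum of functions, each of which depends, in an arbitrary way, on layers $1$ and $2$ and on at most $D$ other layers.
Every polynomial of degree $D$ in the adjacency tensor has this property. So does the $(1,2)$ entry of every polynomial of
degree $D$ in a matrix of pairwise comparisons of layers, whatever method is used to compare two layers.

\begin{thm}\label{thm:low}
Consider Example~\ref{ex:signed} or Example~\ref{ex:sbm} under {\bf A5}. Let $k\ge2$ be even, $D\ge1$ an integer, and
$\omega=D\log n$. Suppose that
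\begin{equation}\label{eq:lower}
n\rho\le\omega^{-4},\qquad L\,(n\rho)^k\le M^2\omega^{-k-5},\qquad\text{and, if }k\ge4,\quad M\ge n^{k-2}\omega^{k+3}.
\end{equation}
Then, for $n\ge n_0(k,\tau_0)$, every statistic $f$ of layer degree at most $D$ satisfies
\begin{equation}\label{eq:nosep}
|\EE_1f-\EE_0f|\le C\omega^{-1/2}\Big(\sqrt{\Var_0f}+\sqrt{\Var_1f}\Big).
\end{equation}
In particular, the correlation between $f$ and $\mathbf 1\{s(1)=s(2)\}$ is at most $C\omega^{-1/2}$ in absolute value.
\end{thm}

\subsection{The statistical threshold and the phase diagram}

\begin{thm}\label{thm:stat}
{\rm(a)} Under {\bf A1}--{\bf A5}, there is a constant $C_*$ such that Algorithm~\ref{alg:exh} achieves perfect clustering
with high probability whenever $\rho\ge C_*\rho_{\rm stat}$.

{\rm(b)} Consider Example~\ref{ex:signed} or Example~\ref{ex:sbm} under {\bf A5}, with $L\ge M\log^2n$. If
$\rho/\rho_{\rm stat}\to0$, then every procedure achieves perfect clustering with probability at most $1/M+o(1)$.
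\end{thm}

\begin{cor}\label{cor:phase}
Let $M=n^{\mu+o(1)}$, $L=n^{\lambda+o(1)}$ and $n\rho=n^{-\alpha+o(1)}$, where $0\le\mu<\lambda$ and
$\mu\notin\{2,4,6,\dots\}$. Put
\[
k=2\lfloor\mu/2\rfloor+2,\qquad\alpha_{\rm comp}=1\wedge\frac{\max(\lambda-2\mu,0)}{k},\qquad\alpha_{\rm stat}=1\wedge(\lambda-\mu).
\]
\begin{itemize}
\item[(i)] If $\alpha<\alpha_{\rm comp}$, perfect clustering is achievable in polynomial time under {\bf A1}--{\bf A5}.
\item[(ii)] If $\alpha_{\rm comp}<\alpha<\alpha_{\rm stat}$, perfect clustering is achievable under {\bf A1}--{\bf A5}.
However, for some $\gamma>0$, every statistic of layer degree at most $n^\gamma$ has vanishing correlation with
$\mathbf 1\{s(1)=s(2)\}$ in Examples~\ref{ex:signed} and~\ref{ex:sbm}.
\item[(iii)] If $\alpha>\alpha_{\rm stat}$, no procedure achieves perfect clustering in these examples with probability tending to one.
\end{itemize}
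\end{cor}

\begin{rem}[The cost of diverse loadings]
Suppose that $B\upl$ depends only on $s(l)$, as in the MMLSBM. Then $\Theta_m$ is a multiple of the invertible matrix
$(Q\upl)^{\otimes k}$, and inequality \eqref{eq:pos} below is immediate. Since parity is used nowhere else in its proof,
Theorem~\ref{thm:poly} holds for every integer $k\ge2$. Conversely, if $\beta_l\equiv1$ in the examples, then
\eqref{eq:nosep} holds for every integer $k\ge2$, provided $n\rho\le\omega^{-6}$, $L(n\rho)^k\le M^2\omega^{-k-5}$ and
$M\ge n^{k-1}\omega^{k+4}$. In the proof, one drops the parity condition in the definition of $\cC(\Gamma)$ and calls $T$
light if $|T|\le2k-2$. Then \eqref{eq:three} remains true, and Steps 4--7 are unchanged. For $n^2\ll M\ll n^3$ and sparse layers, the
required number of layers is therefore about $M^2(n\rho)^{-3}$ with constant loadings, and $M^2(n\rho)^{-4}$ with diverse ones.
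\end{rem}

\section{Discussion}
The results identify the dependence of layer clustering on all four parameters $n,L,M$ and $\rho$. They confirm that the
condition $n\rho\sqrt L\gtrsim M$ of \cite{P25} is the right one for sparse layers, and show that it remains so until $M$
is close to $n^2$. The additional powers of $M$ in \cite{P25} are not needed. Beyond $n^2$, that condition is no longer sufficient
for statistics of low degree.

There are several limitations. Theorem~\ref{thm:low} is unconditional, but it concerns a class of statistics. As with all
bounds of this type, its extension to all polynomial-time algorithms is a conjecture. The lower bounds are minimax statements, and
particular latent distributions may be easier. The exact logarithmic factors in $\rho_{\rm comp}$, and the behavior when $M$
is within a logarithmic factor of $n^2,n^4,\dots$, remain open. Finally, $K$ is fixed, and the running time of
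Algorithm~\ref{alg:poly} is a polynomial of high degree, so we make no claim about its practical performance.

\begin{thebibliography}{99}\small
\bibitem{BvH} Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\it Ann. Probab.} {\bf 44} 2479--2506.
\bibitem{BM} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. {\it COLT}.
\bibitem{BBHLS} Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. {\it COLT}.
\bibitem{CV1} Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
\bibitem{CV2} Carpentier, A. and Verzelen, N. (2026). Low-degree polynomials lower bounds for clustering in small dimension. arXiv:2610.37272.
\bibitem{CV3} Carpentier, A. and Verzelen, N. (2026). The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.
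\bibitem{DCC} De Lathauwer, L., Castaing, J. and Cardoso, J.-F. (2007). Fourth-order cumulant-based blind identification of underdetermined mixtures. {\it IEEE Trans. Signal Process.} {\bf 55} 2965--2973.
\bibitem{E26} Even, B. (2026). Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.
\bibitem{EGV} Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. {\it COLT}.
\bibitem{HSS19} Hopkins, S. B., Schramm, T. and Shi, J. (2019). A robust spectral algorithm for overcomplete tensor decomposition. {\it COLT}.
\bibitem{HSS15} Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. {\it COLT}.
\bibitem{JLLX} Jing, B.-Y., Li, T., Lyu, Z. and Xia, D. (2021). Community detection on mixture multilayer networks via regularized tensor decomposition. {\it Ann. Statist.} {\bf 49} 3181--3205.
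\bibitem{LZZ} Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. {\it Ann. Statist.} {\bf 52} 2431--2455.
\bibitem{LLX} Lyu, Z., Li, T. and Xia, D. (2023). Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.
\bibitem{MSS} Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. {\it FOCS}.
\bibitem{P24} Pensky, M. (2024). Signed diverse multiplex networks: clustering and inference. arXiv:2402.10242.
\bibitem{P25} Pensky, M. (2025). Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure. arXiv:2507.19423.
\bibitem{SW22} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. {\it Ann. Statist.} {\bf 50} 1833--1858.
\bibitem{SW25} Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. {\it STOC}.
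\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12} 389--434.
\bibitem{W23} Wein, A. S. (2023). Average-case complexity of tensor decomposition for low-degree polynomials. {\it STOC}.
\end{thebibliography}

\section{Supplementary Material}

\subsection{Concentration of the Kronecker moments}
We use two published matrix inequalities. Let $E_i$ be independent centered $d_1\times d_2$ matrices with $\|E_i\|\le R$, and let $v$
bound the norms of both $\sum\EE E_iE_i^\top$ and $\sum\EE E_i^\top E_i$. By Theorem~1.6 of \cite{Tr},
$\PP(\|\sum E_i\|\ge t)\le(d_1+d_2)\exp\{-t^2/(2v+2Rt/3)\}$. If $d_1,d_2$ are polynomial in $n$, then, with high probability,
\begin{equation}\label{eq:bern}
\Big\|\sum_iE_i\Big\|\le C\big(\sqrt{v\log n}+R\log n\big).
\end{equation}
For independent matrices $0\preceq W_i\preceq RI$, one has $\EE W_i^2\preceq R\,\EE W_i$, so \eqref{eq:bern} gives
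\begin{equation}\label{eq:chern}
\Big\|\sum_iW_i\Big\|\le C\Big(\Big\|\sum_i\EE W_i\Big\|+R\log n\Big).
\end{equation}
Next, let an $N\times N$ matrix $E$ have independent centered entries bounded by $R$, with the sum of variances in each row and
column at most $v$. Corollary~3.12 and Remark~3.13 of \cite{BvH}, applied to the symmetric dilation of $E$, give
$\PP(\|E\|\ge C\sqrt v+t)\le2N\exp(-ct^2/R^2)$. Hence, for every value of $X$, with high probability,
\begin{equation}\label{eq:layer}
\big\|A\upl_{ab}-\EE[A\upl_{ab}|X]\big\|\le C\big(d^{-1/2}+d^{-1}\sqrt{\log n}\big).
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:block}
\Big\|\sum_mE_mD_mF_m^\top\Big\|\le\max_m\|D_m\|\ \Big\|\sum_mE_mE_m^\top\Big\|^{1/2}\Big\|\sum_mF_mF_m^\top\Big\|^{1/2}.
\end{equation}
Together with Lemma~\ref{lem:frames}, it shows that $\|\cT_{\ba,\bb}\|\le C$ under \eqref{eq:M}.
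Throughout, $c$ and $C$ do not depend on $\eta$ or $C_*$.

\begin{prop}\label{prop:T}
Under {\bf A1}--{\bf A5} and \eqref{eq:upper}, with high probability, $\|\wh\cT_{\ba,\bb}-\cT_{\ba,\bb}\|\le C/C_*+o(1)$.
\end{prop}

\noindent{\bf Proof of Proposition~\ref{prop:T}.}
Condition on $X$. Put $\bar d=d\wedge1$, and let $F_l$ be the $l$-th summand in \eqref{eq:hatT}. Each factor $A$ of $F_l$ satisfies
$\|\EE AA^\top\|\le C+4/d$, and the same holds for $A^\top A$. The factors are independent, so the norms of
$\EE F_lF_l^\top$ and $\EE F_l^\top F_l$ are at most $C\bar d^{-k}$. By \eqref{eq:layer}, $\|F_l\|\le R:=C\bar d^{-k}(\log n)^{k/2}$
outside an event whose probability is an arbitrarily large negative power of $n$. Also, $\|F_l\|\le(4/\rho)^k\le(4n^2)^k$ always.
Hence, replacing $F_l$ by $F_l\mathbf 1\{\|F_l\|\le R\}$ leaves $\wh\cT_{\ba,\bb}$ unchanged with high probability, changes its
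mean by $o(1)$, and does not increase the second moments. Now \eqref{eq:bern} yields
\[
\|\wh\cT_{\ba,\bb}-\cT_{\ba,\bb}\|\le C\Big(\frac{M^2\log n}{L\bar d^k}\Big)^{1/2}+\frac{CM(\log n)^{1+k/2}}{L\bar d^k}+o(1),
\]
and the claim follows from \eqref{eq:upper}.\qed

\subsection{Proofs of the statements in Section~\ref{sec:theory}}
The following fact is used here and in the proof of Lemma~\ref{lem:S}. If a linear matrix-valued map satisfies $\|F[y]\|_F\ge c\|y\|$
for all $y$, then, for matrices $W_j$ of a common size,
\begin{equation}\label{eq:tensorlow}
\Big\|\sum_jF[e_j]\otimes W_j\Big\|_F^2\ge c^2\sum_j\|W_j\|_F^2 .
\end{equation}
To see this, apply the hypothesis to $y=(W_j(i,i'))_j$ and sum over $(i,i')$. The order of the Kronecker factors is immaterial.

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:poly}.}
(a) By Proposition~\ref{prop:T} and Lemma~\ref{lem:glue}, $\|\wh G-G_0\|\le C/C_*+o(1)$. Since $c\le\|G_0\|\le C$, the matrix
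$G_0$ is feasible in Step~2 when $C_*$ is large enough in terms of $\eta$. By Lemma~\ref{lem:S},
\begin{equation}\label{eq:reg}
\|\wt G-G_0\|\le C\eta,\qquad\max_i\|\wt G[e_i]\|\le CN^{-1/2},
\end{equation}
and the same holds for $\wt G'$.

Condition on $X$, $\wt G$ and $\wt G'$. The blocks $A\upl_{ww'}$ were not used in Steps 1--3. So $Z\upl$ is a sum of
$N^2$ independent matrices, and \eqref{eq:bern} applies to its centered version with $R,v\le C/(Nd)$. By the first condition
in \eqref{eq:upper}, $\|Z\upl-\EE Z\upl\|\le\eta$ for all $l$ with high probability. For $m=s(l)$, \eqref{eq:mean} gives
\[
\EE Z\upl=\sum_{j=1}^{r_m}\wt G\big[U_w\upm e_j\big]\otimes\wt G'\big[U_{w'}\upm Q\upl e_j\big].
\]
By \eqref{eq:reg} and Lemma~\ref{lem:S}, for large $n$,
\[
\|Z\upl-Z_0\upl\|\le C\eta,\qquad\text{where}\quad Z_0\upl=\sum_{j=1}^{r_m}S_m[e_j]\otimes S'_m[Q\upl e_j],\quad\|Z_0\upl\|\le C.
\]
Therefore, with $m'=s(l')$, the similarity $Y(l,l')$ is within $C\eta$ of the norm of
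\[
Z_0\upl\star Z_0^{(l')}=\sum_{j,j'}S_m[e_j]^\top S_{m'}[e_{j'}]\otimes S'_m[Q\upl e_j]^\top\otimes S'_{m'}[Q^{(l')}e_{j'}].
\]
If $m\ne m'$, this norm is at most $C\eps_n$. Let $m=m'$. By Lemma~\ref{lem:S} and \eqref{eq:mean},
$\|S'_m[Q\upl y]\|_F\ge c\|y\|$, and likewise for $l'$. Two applications of \eqref{eq:tensorlow} give
\[
\|Z_0\upl\star Z_0^{(l')}\|_F\ge c\,\|S_m[e_1]^\top S_m[e_1]\|_F\ge c .
\]
The rank of this matrix is bounded by a constant, so its spectral norm is also at least $c$. For small $\eta$, every similarity
within a group thus exceeds every similarity between groups, and single linkage returns the true partition.

(b) By \eqref{eq:layer}, every $A_{12}\upl$ is within $\eta$ of its mean \eqref{eq:mean}. By \eqref{eq:orth}, the similarity
of two means is at least $c$ within a group and at most $C\eps_n$ between groups. We conclude as in (a).\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:low}.}
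We first reduce to graphs with small components and describe a single layer. We then represent $f$ by a linear functional
$\Psi$, and bound $\Psi$ by correlating $f$ with test functions.

\step{Step 1: Reductions.}
A statistic in Example~\ref{ex:sbm} can be replaced by its conditional expectation given the signed network. This preserves the
layer degree and the two means, and does not increase the variances. So we consider Example~\ref{ex:signed}.
With $\pi=1/M\le1/2$, the absolute value of the correlation in the theorem is $\sqrt{\pi(1-\pi)}\,|\EE_1f-\EE_0f|/\sqrt{\Var f}$, and
$\Var f\ge\pi(\Var_0f+\Var_1f)$. So it suffices to prove \eqref{eq:nosep}.

Conditioning on an event of probability $1-p\ge1/2$ changes $\EE f$ by at most $2\sqrt{p\Var f}$ and at most doubles $\Var f$. Put
\[
\Delta=\lceil(\tau_0+2)\log n\rceil,\qquad\delta=\frac1{6D\Delta}\asymp\frac1\omega,\qquad\eps=\omega^{-4}.
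\]
By counting trees, the probability that some $\Gamma_l$ has a component with more than $\Delta$ nodes is at most
$L\binom n{\Delta+1}(\Delta+1)^{\Delta-1}\rho^\Delta\le Len(en\rho)^\Delta\le\eps$. From now on, we condition on the
complement. The graphs $\Gamma_l$ remain i.i.d.\ and independent of all other variables.

\step{Step 2: A single layer.}
For a function $g$ on $\{\pm1\}^n$, write $g(z)=\sum_Tg_Tz^T$. Write $g\prec g'$ if $0\le g_T\le g'_T$ for all $T$. This
relation is preserved by products. It implies $\EE g(z)\le\EE g'(z)$ when $z$ is uniform on a subgroup of $\{\pm1\}^n$, since then
$\EE z^T\in\{0,1\}$. Our majorant, whose moments are bounded in Lemma~\ref{lem:h}, is
\begin{equation}\label{eq:h}
h(z)=\prod_{i<j}\Big(1+\frac\delta nz_iz_j\Big),\qquad h_T=\sum_{S:\,\partial S=T}(\delta/n)^{|S|}.
\end{equation}
Let $A$ be one layer, with latent vector $x$, support $\Gamma$ and marginal law $\nu$. Put
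\[
\cC(\Gamma)=\{\partial S:\ S\subseteq\Gamma,\ |S|\text{ even}\},\qquad\cZ(\Gamma)=\{z:\ z^T=1\text{ for all }T\in\cC(\Gamma)\}.
\]
The family $\cC(\Gamma)$ is a group under symmetric difference, and $\cZ(\Gamma)$ consists of those $z$ for which $z_iz_j$ is the
same on all edges of $\Gamma$. Given $A$, the vector $x$ is uniform on a coset of $\cZ(\Gamma)$. Hence
\[
b_T(A):=\EE[x^T|A]=x^T\,\mathbf 1\{T\in\cC(\Gamma)\}.
\]
Since $x$ and $\Gamma$ are independent, the functions $b_T$ are orthogonal in $L^2(\nu)$, with
$\|b_T\|^2=p_T:=\PP(T\in\cC(\Gamma))$. By the Bayes formula, the density of $A$ given $x$ with respect to $\nu$ is
$\ell_x=\sum_Tx^Tb_T$. Only sets of even size contribute.

Call a nonempty set $T$ of even size {\it light} if $|T|\le2k-4$, and {\it heavy} otherwise. We have
$p_T\le2\sum\rho^{|S|}$, where the sum is over $S$ of even size with $\partial S=T$, and the factor $2$ accounts for the
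conditioning. Such an $S$ has at least two edges if $T\ne\emptyset$. If $T$ is heavy, it has at least $k-1$ edges, and so at
least $k$. Thus $p_T\le2(n\rho/\delta)^2h_T$ in the first case and $p_T\le2(n\rho/\delta)^kh_T$ in the second. For light $T$,
one matching gives $h_T\ge(\delta/n)^{k-2}$. By \eqref{eq:lower}, for large $n$,
\begin{equation}\label{eq:three}
p_T\le\eps h_T\ \ (T\ne\emptyset),\qquad\frac{L}{M^2}\,p_T\le\eps h_T\ \ (T\text{ heavy}),\qquad\frac1M\le\eps h_T\ \ (T\text{ light}).
\end{equation}

\step{Step 3: Few groups.}
Let $M\le2D+1$. Then $k=2$ by \eqref{eq:lower}, and $Lp_T\le9\omega^{-2}h_T$ for all $T\ne\emptyset$. Let $\mathcal B$ be the
event that, for some $1\le t\le D+1$ and distinct $l_1,\dots,l_t\ne1$, there are nonempty sets $T_0\in\cC(\Gamma_1)$ and
$T_j\in\cC(\Gamma_{l_j})$ with $T_0\triangle\cdots\triangle T_t=\emptyset$. With $z$ uniform, Lemma~\ref{lem:h} gives
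\[
\PP(\mathcal B)\le\eps\sum_{t=1}^{D+1}(9\omega^{-2})^t\,\EE h(z)^{t+1}\le\eps .
\]
Fix supports outside $\mathcal B$. Then $f$ is a linear combination of products
$\prod_l\beta_l^{|S_l|}(x^{(s(l))})^{\partial S_l}$ with $S_l\subseteq\Gamma_l$, each involving at most $D+1$ layers other than
the first. Given $s$, such a product has mean zero unless all $|S_l|$ are even and the sets $\partial S_l$ have empty symmetric
difference. In that case $\partial S_1=\emptyset$, so the product does not involve $s(1)$. Hence
$\EE_1[f|\mathcal B^c]=\EE_0[f|\mathcal B^c]$, and \eqref{eq:nosep} follows from Step 1. In the remaining steps, $M\ge2D+2$.

\step{Step 4: A Hilbert space of perturbations.}
Let $\cH$ be the space of functions in $L^2(\nu)$ with mean zero. Let $\cE$ consist of the pairs $v=(\varphi,a)$, where
$\varphi\in\cH$ and $a=(a_T)_{T\text{ light}}$, with
\[
\|v\|^2=\frac L{M^2}\,\|\varphi\|^2+\eps\sum_{T\text{ light}}h_Ta_T^2 .
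\]
The component $\varphi$ will perturb a layer, and the function $a(x)=\sum a_Tx^T$ will perturb a group. Define
\[
\iota v=\varphi+\sum_{T\text{ light}}a_Tb_T\in\cH,\qquad
\zeta_x=\Big(\sum_{T\text{ heavy}}x^Tb_T,\ (x^T)_{T\text{ light}}\Big)\in\cE .
\]
Then $\iota\zeta_x=\ell_x-1$. Moreover, $\langle\zeta_x,\zeta_{x'}\rangle=\kappa(x\circ x')$ depends only on the entrywise
product $x\circ x'$, and $\kappa\prec\eps h$ by \eqref{eq:three}.

Let $x,x'$ be independent draws from the posterior given $A$. Then $z=x\circ x'$ is uniform on $\cZ(\Gamma)$ and independent of $x$,
given $A$. The law of $z$ is invariant under a sign change on any component of $\Gamma$. By Lemma~\ref{lem:h},
$\EE|\kappa(z)|^j\le(\EE\kappa(z)^{2j})^{1/2}\le2\eps^j$ for $j\le D$. Hence, for every real function $u(x,A)$ and $j\le D$,
\begin{equation}\label{eq:key}
\big\|\EE[u\,\zeta_x^{\otimes j}|A]\big\|^2=\EE\big[u(x,A)u(x',A)\kappa(z)^j\big|A\big]
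\le\EE\big[u(x,A)^2|\kappa(z)|^j\big|A\big]\le2\eps^j\,\EE[u^2|A].
\end{equation}
All tensor products carry their Hilbert norms.

On $\cH$, the operator $\mathsf K\varphi=\EE[\,\EE[\varphi|x]\,|A]=\sum_{T\ne\emptyset}\langle\varphi,b_T\rangle b_T$ has norm
$\max_{T\ne\emptyset}p_T\le\eps\,\EE h\le1/2$. Put $\varphi'=(I-\mathsf K)^{-1}\varphi$ and
$w_\varphi(x,A)=\varphi'(A)-\EE[\varphi'|x]$. Then
\begin{equation}\label{eq:w}
\EE[w_\varphi|x]=0,\qquad\EE[w_\varphi|A]=\varphi,\qquad\EE w_\varphi^2\le4\|\varphi\|^2 .
\end{equation}
In particular, $w_\varphi(x,\cdot)\ell_x\in\cH$ for every $x$.

\step{Step 5: Three series.}
Let $\EE_x$ denote the average over uniform $x$. For $j\ge0$ and $u\in L^2(\nu)$, define
\begin{gather*}
\cG_j=\frac1{j!}\,\EE_x\zeta_x^{\otimes j},\qquad R_ju=\frac1{j!}\,\EE_x\big[(u\ell_x)\otimes\zeta_x^{\otimes j}\big],\\
J_j(\varphi,a)=\frac1{j!}\,\EE_x\big[(w_\varphi(x,\cdot)\ell_x,0)\otimes\zeta_x^{\otimes j}\big]
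+\frac1{(j+1)!}\,\EE_x\big[a(x)\zeta_x^{\otimes(j+1)}\big].
\end{gather*}
Then $\cG_0=1$, and $R_0$ and $J_0$ are identity maps, the latter by \eqref{eq:w}. We claim that
\begin{equation}\label{eq:theta}
\max\{\|\cG_j\|,\|R_j\|,\|J_j\|\}\le\theta^j\quad\text{for }1\le j\le D,\qquad\theta=C\sqrt\eps .
\end{equation}
First, $\|\cG_j\|^2\le\EE\kappa^j\le2\eps^j$. For any vector-valued $F$, one has $\EE_x[\ell_x(A)F(x,A)]=\EE[F|A]$. So
\eqref{eq:key} gives $\|R_j\|^2\le2\eps^j$. Together with \eqref{eq:w}, it bounds the squared norm of the first term of $J_j$ by
$8\eps^j\|(\varphi,0)\|^2$. For the second term, Lemma~\ref{lem:h}(ii) gives
\[
\big\|\EE_x[a(x)\zeta_x^{\otimes(j+1)}]\big\|^2=\sum_Ta_T^2\,(\kappa^{j+1})_T\le\sqrt2\,(4k(j+1))^k\,\eps^j\,\|(0,a)\|^2 .
\]
This proves \eqref{eq:theta}. Write $\cG=\sum_j\cG_j$, $R=\sum_jR_j$, $J=\sum_jJ_j$ and
$e^\zeta=\sum_j\zeta^{\otimes j}/j!$ for the formal sums. Only finitely many of their terms will matter.

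\step{Step 6: Test functions.}
By symmetry, take $s(1)=1$, $s(2)=2$ under $\PP_0$, and $s(1)=s(2)=1$ under $\PP_1$. Subtract a constant so that $\EE_0f=0$, and
write $\|f\|^2=\Var_0f$. On the direct sum of the spaces $\mathcal V_t=L^2(\nu)^{\otimes2}\otimes\cE^{\otimes t}$, define a
linear functional by
\[
\Phi(u_1\otimes u_2\otimes v_1\otimes\dots\otimes v_t)
=M^{-t}\sum_{l_1,\dots,l_t}\int f\,u_1(A^{(1)})\,u_2(A^{(2)})\prod_{j=1}^t(\iota v_j)(A^{(l_j)})\,d\nu^{\otimes L},
\]
where the sum is over distinct indices $l_j\ge3$. It is symmetric in the $v_j$. It vanishes for $t>D$, because each summand of $f$
then misses one of the layers $l_j$, and $\iota v_j$ has mean zero. In the formulas below, the two $L^2(\nu)$ factors are always
understood to be moved to the front.

Given the latent vectors, the layers $l\ge3$ are i.i.d.\ with density $1+M^{-1}\sum_m\iota\zeta_{x\upm}$. Expanding the
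product of these densities and using the symmetry of $\Phi$, we get
\begin{equation}\label{eq:expand}
\EE[f\,|\,x^{(1)},\dots,x^{(M)}]=\Phi\Big(\ell_{x^{(s(1))}}\otimes\ell_{x^{(s(2))}}\otimes\bigotimes_{m=1}^Me^{\zeta_{x\upm}}\Big).
\end{equation}
For $t\le D$ and $V=u_1\otimes u_2\otimes v_1\otimes\dots\otimes v_t$ with $v_j=(\varphi_j,a_j)$, let
$g_V=\sum_{\mathcal I\subseteq[t]}g_V^{\mathcal I}$, where
\[
g_V^{\mathcal I}=\frac1{(M-2)_t}\sum_{\mathbf m,\mathbf l}u_1(A^{(1)})\,u_2(A^{(2)})\prod_{j\notin\mathcal I}a_j(x^{(m_j)})
\prod_{j\in\mathcal I}\mathbf 1\{s(l_j)=m_j\}\,w_{\varphi_j}(x^{(m_j)},A^{(l_j)}).
\]
Here $\mathbf m=(m_j)_{j\in[t]}$ runs over distinct groups $m_j\ge3$, and $\mathbf l=(l_j)_{j\in\mathcal I}$ over distinct layers
$l_j\ge3$. Extend this definition linearly to all $V\in\mathcal V_t$.

We compute $\EE_0[g_Vf]$ as in \eqref{eq:expand}. Given the latent vectors, a factor with $j\in\mathcal I$ replaces the density of
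layer $l_j$ by $M^{-1}w_{\varphi_j}(x^{(m_j)},\cdot)\ell_{x^{(m_j)}}$. After summation over $\mathbf l$, it therefore inserts the
tensor factor $(w_{\varphi_j}(x^{(m_j)},\cdot)\ell_{x^{(m_j)}},0)$ into $\Phi$. Now average over the independent vectors $x\upm$
and sum over $\mathcal I$. Groups $1$ and $2$ contribute $Ru_1$ and $Ru_2$. Group $m_j$ contributes $Jv_j$, since
$\EE_xa_j(x)=0$. Every other group contributes $\cG$. Put $\Psi(W)=\Phi(W\otimes\cG^{\otimes(M-2-D)})$, which again vanishes on
$\mathcal V_t$ for $t>D$. We have shown that
\begin{equation}\label{eq:identity}
\EE_0[g_Vf]=\Psi\big((R\otimes R\otimes J^{\otimes t})V\otimes\cG^{\otimes(D-t)}\big),\qquad V\in\mathcal V_t .
\end{equation}

Next, we show that
\begin{equation}\label{eq:gnorm}
\EE_0\,g_V^2\le(16D)^t\,\|V\|^2 .
\end{equation}
Splitting each copy of $\cE$ into its two components gives an orthogonal decomposition $V=\sum_{\mathcal I}V^{\mathcal I}$, in which
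$g_V^{\mathcal I}$ depends only on $V^{\mathcal I}$. Fix $\mathcal I$ with $|\mathcal I|=i$, and let $F_{\mathbf m,\mathbf l}$ be the
summands in $g_V^{\mathcal I}$. The indicators all equal one with probability $M^{-i}$. Given this event, the $t+2$ arguments of
$F_{\mathbf m,\mathbf l}$ come from distinct groups and are independent. As maps into $L^2$, $(\varphi,0)\mapsto w_\varphi$ has squared norm
at most $4M^2/L$ by \eqref{eq:w}, and $(0,a)\mapsto a(\cdot)$ has squared norm at most $M$ by \eqref{eq:three}. Norms multiply under
tensor products, so
\[
\EE_0F_{\mathbf m,\mathbf l}^2\le M^{-i}(4M^2/L)^iM^{t-i}\,\|V^{\mathcal I}\|^2=(4/L)^iM^t\,\|V^{\mathcal I}\|^2 .
\]
Consider $\EE_0[F_{\mathbf m,\mathbf l}F_{\mathbf m',\mathbf l'}]$. If some $l_j$ does not occur in $\mathbf l'$, it vanishes because
$\EE[w_\varphi|x]=0$. Otherwise, the indicators force the sets of pairs $\{(l_j,m_j)\}_{j\in\mathcal I}$ to coincide. If then some
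$m_j$ with $j\notin\mathcal I$ does not occur in $\mathbf m'$, the vector $x^{(m_j)}$ is independent of all other arguments, and
the expectation vanishes because $\EE_xa(x)=0$. Thus each summand is orthogonal to all but at most $t!$ summands. There are at
most $(M-2)_tL^i$ summands, and $(M-2)_t\ge(M/2)^t$. Hence
\[
\EE_0(g_V^{\mathcal I})^2\le\frac{t!\,4^iM^t}{(M-2)_t}\,\|V^{\mathcal I}\|^2\le(8D)^t\,\|V^{\mathcal I}\|^2 .
\]
The Cauchy--Schwarz inequality over the $2^t$ sets $\mathcal I$ gives \eqref{eq:gnorm}.

\step{Step 7: Downward induction.}
Let $\psi_t$ be the norm of $\Psi$ on $\mathcal V_t$. The argument of $\Psi$ in \eqref{eq:identity} is built from $D+2$ series. Its
component in $\mathcal V_t$ is $V$. Its component in $\mathcal V_{t+j}$ is a sum of at most $(D+2)^j$ terms, each of norm at most
$\theta^j\|V\|$ by \eqref{eq:theta}. Therefore, \eqref{eq:identity} and \eqref{eq:gnorm} imply
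\[
\psi_t\le(4\sqrt D)^t\|f\|+\sum_{j=1}^{D-t}\big((D+2)\theta\big)^j\psi_{t+j},\qquad0\le t\le D.
\]
Put $\gamma=4\sqrt D(D+2)\theta$. Then $\gamma\le C\omega^{-1/2}\le1/3$ for large $n$. Since $1+2\sum_{j\ge1}\gamma^j\le2$, downward
induction from $t=D$ gives
\begin{equation}\label{eq:psi}
\psi_t\le2(4\sqrt D)^t\|f\|.
\end{equation}
Finally, by \eqref{eq:expand},
\[
\EE_0f=\Psi\big(R1\otimes R1\otimes\cG^{\otimes D}\big),\qquad\EE_1f=\Psi\big(W\otimes\cG^{\otimes(D+1)}\big),\qquad
W=\EE_x\big[\ell_x\otimes\ell_x\otimes e^{\zeta_x}\big].
\]
As a function of $z=x\circ x'$, one has $\langle\ell_x,\ell_{x'}\rangle=\sum_Tp_Tz^T\prec h$. So the components
$W_j\in\mathcal V_j$, $0\le j\le D$, satisfy
\[
\|W_j\|^2\le\eps^j\,\EE h^{j+2}\le2\eps^j,\qquad\|W_0-1\otimes1\|^2=\sum_{T\ne\emptyset}p_T^2\le\eps^2\,\EE h^2\le2\eps^2 .
\]
By \eqref{eq:theta} and \eqref{eq:psi}, both $\EE_0f$ and $\EE_1f$ differ from $\Psi(1\otimes1)$ by at most
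$C(\eps+\sum_{j\ge1}\gamma^j)\|f\|\le C\omega^{-1/2}\|f\|$. Removing the conditioning as in Step 1 gives \eqref{eq:nosep}.\qed

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:stat}.}
(a) By Lemma~\ref{lem:frames}, the true parameters form a candidate with high probability. By convexity,
$\|A_{12}-\EE[A_{12}|X]\|_\diamond$ is the maximum of at most $4^N(2L+1)^{L/(c_0M)}$ linear statistics. Each of them is a sum of
independent centered terms bounded by $CM/(LNd)$, with total variance at most $CM/(LNd)$. By the scalar Bernstein inequality, the
maximum is at most $C(\sqrt\chi+\chi)$ with high probability, where $\chi=M/(Ld)+\log n/(Nd)\le C/C_*$. So, for any fixed
$\eta>0$ and large $C_*$, the errors $E\upl=\EE[A\upl_{12}|X]-\wh P\upl$ of the minimizer satisfy $\|E\|_\diamond\le\eta$.
Consequently, if $F_1,F_2$ have at most $2K$ columns and entries bounded by $CN^{-1/2}$, then
\begin{equation}\label{eq:cut}
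\sum_{l:\,s(l)=m}\|F_1^\top E\upl F_2\|\le C\eta L/M,\qquad m\in[M].
\end{equation}

Fix $m$, write $U_a=U_a\upm$, and take $F_a=U_a$. For small $\eta$, \eqref{eq:cut}, \eqref{eq:mean} and \eqref{eq:orth} show that
at least half of the layers of group $m$ satisfy $\|U_1^\top\wh U_1^{(\hat s(l))}\|\ge c$. Only a bounded number of labels
$\hat s(l)$ can have this property. Indeed, for any $t\le1/\eps_n$ of them, the concatenation of the matrices $\wh U_1$ has squared
norm at most $2$, so $tc^2\le2\|U_1\|_F^2\le C$. Hence, at least $cL/M$ layers of group $m$ receive a common label $\hat m$.

Write $\wh U_a=\wh U_a^{(\hat m)}$ and apply \eqref{eq:cut} with $F_a=[U_a|\wh U_a]$. This gives a layer with $s(l)=m$,
$\hat s(l)=\hat m$ and $\|F_1^\top E\upl F_2\|\le C\eta$. Let $\Pi$ and $\wh\Pi$ be the projections onto the column spaces of
$U_1$ and $\wh U_1$. The matrix $(I-\wh\Pi)U_1$ is $F_1$ times a matrix of bounded norm, so
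\[
\big\|U_1^\top(I-\wh\Pi)U_1\,Q\upl U_2^\top U_2\big\|=\big\|U_1^\top(I-\wh\Pi)E\upl U_2\big\|\le C\eta .
\]
Thus $\|(I-\wh\Pi)U_1\|^2\le C\eta$. Symmetrically, $\|(I-\Pi)\wh U_1\|^2\le C\eta$, and so $\|\Pi-\wh\Pi\|\le C\sqrt\eta$.
By \eqref{eq:orth}, the map $m\mapsto\hat m$ is a bijection. The same argument applies to part $3$.

Given $X$, the blocks $A_{13}\upl$ are independent of these estimators. By \eqref{eq:bern} with $R,v\le C/(Nd)$, all matrices in
Step~3 are within $\eta$ of their means. For $s(l)=m$, the mean has norm at least $c$ when both labels correspond to $m$. It has norm
at most $C(\sqrt\eta+\eps_n)$ when the first label differs from $\hat m$. For small $\eta$, layer $l$ therefore receives the label $\hat m$.

(b) It suffices to treat Example~\ref{ex:signed}. With probability tending to one, every group has between $2$ and $2L/M$ layers.
On this event, a perfect clustering determines the label of any one layer from the labels of the others. Passing to subsequences,
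we may assume that one of the two terms of $\rho_{\rm stat}$ is the larger one for all $n$.

If it is the second term, then $L\ge n/\log n$ and $n^2\rho=o(\log n)$. Each layer is empty with probability $n^{-o(1)}$, so an
empty layer exists with probability tending to one. The label of the first empty layer is independent of the data and of the other labels.

If it is the first term, then $n\rho L/M\to0$. Condition on $s(2),\dots,s(L)$ and fix $m\ne m'$. Superimpose the supports of layer
$1$ and of the other layers of groups $m$ and $m'$. The expected number of cycles in this multigraph is at most
$\sum_{j\ge2}(5n\rho L/M)^j=o(1)$. If there is no cycle, the signs on its edges are i.i.d.\ uniform and independent of the remaining data,
both for $s(1)=m$ and for $s(1)=m'$. The two laws of the data are thus within $o(1)$ in total variation, uniformly in $m,m'$.

In both cases, one label cannot be guessed with probability above $1/M+o(1)$.\qed

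\bigskip\noindent{\bf Proof of Corollary~\ref{cor:phase}.}
Since $\mu<k$, condition \eqref{eq:M} holds. In case (i), Theorem~\ref{thm:poly}(b) applies if $\alpha<0$, and \eqref{eq:upper} holds
if $\alpha\ge0$. In case (ii), one has $\alpha>0$ and $k\alpha>\lambda-2\mu$, and also $\mu>k-2$ if $k\ge4$. So \eqref{eq:lower}
holds with $D=\lceil n^\gamma\rceil$ for small $\gamma>0$. The remaining claims follow from Theorem~\ref{thm:stat}.\qed

\subsection{Proofs of the lemmas in Section~\ref{sec:moments}}

\noindent{\bf Proof of Lemma~\ref{lem:frames}.}
Each entry of $U_a\upmt U_a^{(m')}$ is an average of $N$ independent bounded variables, so \eqref{eq:orth} follows from
Hoeffding's inequality. Inequality \eqref{eq:crude} is \eqref{eq:chern} for the matrices $U_\ba\upm U_\ba\upmt$, whose means are
$(r_m/N)^{|\ba|}I$.

Since $\cU_{\ba\bb}\cU_{\ba\bb}^\top\preceq C\,\cU_\ba\cU_\ba^\top\otimes I$, it suffices to prove the last claim for $|\ba|=k$.
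Fix $\mathcal I\subseteq[M]$. Let $F$ and $F'$ be the concatenations of the $U_\ba\upm$ over $m\in\mathcal I$ and $m\notin\mathcal I$,
respectively. Given $F$, the matrices $W_m=F^\top U_\ba\upm U_\ba\upmt F$, $m\notin\mathcal I$, are independent, and
$\|\sum\EE W_m\|\le CMn^{-k}\|F\|^2$. On the event \eqref{eq:orth}, one has $\|W_m\|\le M\eps_n^{2k}$. Apply \eqref{eq:chern} to
$W_m\mathbf 1\{\|W_m\|\le M\eps_n^{2k}\}$, and use \eqref{eq:crude} and \eqref{eq:M}. With high probability,
\[
\|F^\top F'\|^2\le C\big(Mn^{-k}\log n+M\eps_n^{2k}\log n\big)\le C/\log n .
\]
Take a Hadamard matrix whose order is a power of two in $[M,2M)$. Each row defines a set $\mathcal I$, namely the positions of $+1$
among its first $M$ entries. Any two indices $m\ne m'$ are separated by exactly half of these sets. So the off-diagonal block part of
$\cU_\ba^\top\cU_\ba$ is twice an average of fewer than $2M$ matrices, each with a norm of the form $\|F^\top F'\|$. Its norm is
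therefore $o(1)$, while the diagonal blocks are bounded.\qed

\bigskip\noindent{\bf Proof of Lemma~\ref{lem:glue}.}
We have $G-G_0=\sum_mE_m$, where
\[
E_m=\big(U_\ba\upm\Theta_m\otimes I\big)\big(U_\bb\upmt\otimes H_m\big),\qquad
H_m=\sum_{m'\ne m}\big(U_o\upmt U_o^{(m')}\otimes U_\bp^{(m')}\big)\,\Theta_{m'}\,U_{\bq w}^{(m')\top}.
\]
Condition on the latent positions in all parts outside $\bb$, and suppose that they satisfy the conclusions of Lemma~\ref{lem:frames}.
Then the $E_m$ are independent and centered, because $|\bb|\ge1$. By \eqref{eq:block} and \eqref{eq:M},
\[
\|H_m\|^2\le C\eps_n^2\,\|\cU_\bp\|^2\,\|\cU_{\bq w}\|^2\le\frac{C\log n}{n}\Big(\log n+\frac M{n^{k-1}}\Big)\le\frac C{\log^3n}.
\]
Hence $E_mE_m^\top\preceq C(\log n)^{-3}\,U_\ba\upm U_\ba\upmt\otimes I$. So both $\|E_m\|^2$ and $\|\sum\EE E_mE_m^\top\|$ are at
most $C(\log n)^{-3}$.

For the other variance, \eqref{eq:U} gives $\EE E_m^\top E_m\preceq CN^{1-k}\,I\otimes H_m^\top H_m$. Restoring the term $m'=m$, write
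$H_m=(U_o\upmt\otimes I)\,\cT_{o\bp,\bq w}-D_mU_{\bq w}\upmt$ with $\|D_m\|\le C$. Then
\[
\Big\|\sum_mH_m^\top H_m\Big\|\le2\|\cU_o\|^2\,\|\cT_{o\bp,\bq w}\|^2+C\|\cU_{\bq w}\|^2\le C(\log n+M/n).
\]
So $\|\sum\EE E_m^\top E_m\|\le C(n^{-1}\log n+Mn^{-k})\le C(\log n)^{-3}$. Now apply \eqref{eq:bern}.\qed

\bigskip\noindent{\bf Proof of Lemma~\ref{lem:S}.}
The tuples $\ba\bp$ and $\bb\bq$ have lengths $2k-1$ and $2k-2$, both at least $k$. By \eqref{eq:block} and Lemma~\ref{lem:frames},
$\|G_0\|\le C$ and $\|\sum_mS_m[y_m]\|\le C\max_m\|y_m\|$. All the upper bounds now follow from \eqref{eq:S}, \eqref{eq:U} and
\eqref{eq:orth}. It remains to prove that $\|S_m[y]\|\ge c$, which also yields $\|G_0\|\ge c$.

Let $y\in\RR^{r_m}$ be a unit vector, and let $\xi=(\sum_je_j\otimes e_j)^{\otimes k/2}$, which is defined because $k$ is even.
Then $\|\xi\|\le C$ and
\[
\xi^\top\,\Theta_m(I\otimes y)\,y^{\otimes(k-1)}=\frac ML\sum_{l:\,s(l)=m}\|Q\upl y\|^k\ge c_0(2c_0)^k .
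\]
Therefore,
\begin{equation}\label{eq:pos}
\|\Theta_m(I\otimes y)\|_F\ge c\|y\|\qquad\text{for all }y .
\end{equation}
Write $W=(U_o\upmt U_o\upm\otimes I)\,\Theta_m(I\otimes y)$ as $\sum_je_j\otimes W_j$. For unit $y$, \eqref{eq:orth} and
\eqref{eq:pos} give $\|W\|_F\ge c$. Moreover,
\[
\Lambda_m(I\otimes y)=(\Theta_m\otimes I)(I\otimes W)=\sum_j\big[\Theta_m(I\otimes e_j)\big]\otimes W_j .
\]
By \eqref{eq:tensorlow} and \eqref{eq:pos}, the Frobenius norm of this matrix is at least $c$. Its size is bounded, so the same is true of
its spectral norm. By \eqref{eq:orth}, the smallest singular values of $U_{\ba\bp}\upm$ and $U_{\bb\bq}\upm$ are at least $1/2$.
Hence $\|S_m[y]\|\ge c$.\qed

\subsection{A supplementary lemma}

\begin{lem}\label{lem:h}
Let $h$ be given by \eqref{eq:h} with $\delta=1/(6D\Delta)$, and let $1\le j\le3D$.

{\rm(i)} Partition $[n]$ into blocks of size at most $\Delta$. If the law of $z\in\{\pm1\}^n$ is invariant under a sign change on
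each block, then $\EE h(z)^j\le\sqrt2$. In particular, this holds for uniform $z$.

{\rm(ii)} If $|T|=2t$ with $1\le t\le k$, then $(h^j)_T\le\sqrt2\,(4kj)^k\,h_T$.
\end{lem}

\noindent{\bf Proof of Lemma~\ref{lem:h}.}
(i) Put $Z=\sum_iz_i$. Then $0<h(z)\le\exp\{\delta Z^2/(2n)\}$. Multiplying the blocks by independent random signs does not change
the law of $z$, so $\EE e^{uZ}\le e^{u^2n\Delta/2}$ for all real $u$. With $g$ an independent standard normal variable,
\[
\EE h(z)^j\le\EE\exp\big\{g\sqrt{j\delta/n}\,Z\big\}\le\EE\exp\{j\delta\Delta g^2/2\}=(1-j\delta\Delta)^{-1/2}\le\sqrt2 .
\]

(ii) The coefficient $(h^j)_T$ is the sum of $(\delta/n)^{|S|}$ over the edge sets $S$ with $\partial S=T$ in the complete multigraph
with $j$ copies of each edge. Every such $S$ is an edge-disjoint union of $t$ paths that pair the nodes of $T$ and a set with empty
boundary. There are at most $(2t)^t$ pairings. The total weight of the paths between two given nodes is at most
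$\sum_{i\ge1}n^{i-1}(j\delta/n)^i\le2j\delta/n$. The total weight of the sets with empty boundary is $(h^j)_\emptyset\le\sqrt2$,
by (i). Thus $(h^j)_T\le\sqrt2\,(4tj)^t(\delta/n)^t$, and it remains to note that $h_T\ge(\delta/n)^t$.\qed

\end{document}
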